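\documentclass[letterpaper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}

\begin{document}

\title{Byzantine Multi-Agent Optimization:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{center}
Technical Report\\[6pt]
\end{center}

\centerline{\bf Abstract}
\medskip

In Part II of their report on Byzantine multi-agent optimization, Su and Vaidya studied how to minimize the average of $k$ convex functions of one real variable over a directed network. Each agent holds a convex combination of the functions, and up to $f$ agents are Byzantine. Their main theorem says that if the functions have a common minimizer and the network satisfies a tight connectivity condition, then a trimmed-mean subgradient algorithm brings all non-faulty agents to the same optimum. Its proof uses a matrix representation of the algorithm, ergodic theorems for products of stochastic matrices, and the almost supermartingale theorem.

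In this report we give a short proof that uses none of these tools and imports no other result. Tracing the largest non-faulty estimate backwards in time produces a large set of agents that are close to that estimate and whose subgradient steps are bounded by a telescoping sequence. Optimality and agreement both follow from this one fact. The stepsizes need only be nonnegative, tend to zero, and have infinite sum.

\medskip
\noindent{\bf Keywords:} Byzantine agents; distributed subgradient method; directed graphs; redundancy

\section{System Model and Problem Formulation}
\label{sec:model}

We work in the model of Su and Vaidya \cite{SV2}. The agents $\calV=\{1,\dots,n\}$ communicate in synchronous rounds along the edges of a directed graph $G(\calV,\calE)$ without self-loops. We write $N_i^-=\{j:(j,i)\in\calE\}$ for the set of incoming neighbors of agent $i$. In each execution, an unknown set $\calF$ of at most $f$ agents is faulty, and $\calN=\calV-\calF$ is the set of non-faulty agents. A faulty agent may send anything, and may send different messages to different neighbors. A default value is substituted for any missing message.

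A function from $\reals$ to $\reals$ is {\em admissible} if it is convex and $L$-Lipschitz, and its minimizers form a nonempty compact set. The input consists of admissible functions $h_1,\dots,h_k$, with sets of minimizers $X_1,\dots,X_k$. They are distributed by a {\em job assignment matrix} $\bA\in\reals^{k\times n}$, whose entries are nonnegative and whose columns sum to $1$. Agent $i$ is not told $\bA$, and is given only its local cost
\[
g_i(x)=\sum_{j=1}^k \bA_{ji}\,h_j(x),
\]
which is again convex and $L$-Lipschitz. It keeps an estimate $x_i(t)\in\reals$, starting from an arbitrary $x_i(0)$. The non-faulty estimates are required to converge to a common point of
\[
X=\mathop{\rm argmin} h,\qquad\text{where } h=\frac1k\sum_{j=1}^k h_j .
\]

As in the main theorem of \cite{SV2}, the input functions are {\em solution-redundant}, meaning that $\bigcap_j X_j\neq\emptyset$. We have $h(x)\ge\frac1k\sum_j\min h_j$, with equality exactly on this intersection. Hence
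\begin{equation}
\label{eq:X}
X=\bigcap_{j=1}^k X_j=[a,b]
\end{equation}
for some real numbers $a\le b$. In particular, every point of $[a,b]$ minimizes every $g_i$.

\paragraph{{\bf Contributions:}}
We give a new proof of the convergence theorem \cite[Theorem 4]{SV2}, which appears below as Theorem~\ref{thm:main}. The algorithm, the graph condition, the functions and the adversary are unchanged. The stepsizes no longer have to be monotone or square-summable.

The original proof imports four results: a representation of the trimmed mean by stochastic matrices \cite{Vaidya}, the equivalence of weak and strong ergodicity for backward products \cite{CS}, a geometric convergence rate for such products \cite{AT}, and the almost supermartingale theorem \cite{RS}. Six further lemmas control the matrix products and an auxiliary sequence defined from their limits.

Our proof works with the estimates themselves. It consists of a restatement of the graph condition (Lemma~\ref{lem:closed}), an inequality for one update (Lemma~\ref{lem:step}), and a pigeonhole argument (Lemma~\ref{lem:key}). It needs no bound on the speed at which the agents approach one another.

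\paragraph{{\bf Organization:}}
Section~\ref{sec:related} reviews earlier work and identifies the ideas we borrow. Section~\ref{sec:main} states the graph condition, the algorithm and the three lemmas, and deduces the convergence theorem. Section~\ref{sec:summary} is a summary. The lemmas are proved in Appendix~\ref{app:conv}. Appendix~\ref{app:nec}, on which nothing else depends, proves that the graph condition is necessary.

\section{Related Work}
\label{sec:related}

Discarding extreme values before averaging goes back to Dolev et al.\ \cite{Dolev}. Vaidya, Tseng and Liang \cite{VTL} characterized the directed graphs on which this rule achieves Byzantine consensus. Their proof follows the largest and smallest non-faulty states, and shows that a gap from one of these extremes propagates through the graph, losing a constant factor per round. LeBlanc et al.\ \cite{LZKS} argue similarly with nested sets of agents. The combinatorial part of our proof comes from these papers: the closed sets, the degree bound, the basic properties of trimming, and the chain of sets in Lemma~\ref{lem:key}, which is their propagation argument read backwards in time.

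The distributed subgradient method is due to Nedi\'c and Ozdaglar \cite{NO}, who analyzed it through products of stochastic matrices. Su and Vaidya adapted that analysis to Byzantine agents in \cite{SV2,SV4}; see also \cite{SVconf}. Zhu et al.\ \cite{Zhu} proved a related theorem for vector variables. They also use a matrix representation, and they assume square-summable stepsizes and an optimal set with nonempty interior. The redundancy needed for exact Byzantine optimization is studied, with other algorithms, in \cite{GV,LV}.

The closest analysis to ours is that of Sundaram and Gharesifard \cite{SG}. For a similar algorithm, they prove consensus both by matrix products and, when faulty agents must broadcast, by following the extreme states. For vanishing stepsizes with infinite sum, they also show that the estimates approach the convex hull of the local minimizers. In our setting that hull can be strictly larger than $X$, so their conclusion does not give the theorem.

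Several related ideas are known for networks without faults. The largest distance to a common solution set serves as a monotone quantity in \cite{SJH}. Proskurnikov, Calafiore and Cao \cite{PCC} analyze common fixed point algorithms through one-sided averaging inequalities and their residuals. Li et al.\ \cite{LCLH} treat row-stochastic weights when the costs share a minimizer, and Wang and Ren \cite{WR} dispense with square-summable stepsizes.

What we add is a way to make the propagation argument prove exact optimality. Treating the subgradient as a perturbation introduces an error of order $\alpha(t)$, the stepsize, which is as large as the descent to be detected. Lemma~\ref{lem:step} removes this error at the price of a factor $2$. Lemma~\ref{lem:key} can then charge the subgradient steps of an entire closed set to the decrease of the largest estimate. We know of no earlier proof of the theorem that avoids matrix products.

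\section{Condition-based Byzantine multi-agent optimization with solution redundancy}
\label{sec:main}

\subsection{Algorithm Structure}
\label{sec:structure}

In the algorithms of \cite[Section 4]{SV2}, an agent remembers only its estimate from one iteration to the next. Agent $i$ sends a message determined by $x_i(t)$ and $g_i$. It then computes $x_i(t+1)$ from $x_i(t)$, $g_i$ and the messages it has just received. The rules may depend on $i$ and $t$. Such an algorithm is {\em correct} if, in every execution,
\begin{enumerate}
\item[(C1)] the non-faulty estimates converge to a common point of $X$, and
\item[(C2)] once they all equal the same point of $X$, they no longer change.
\end{enumerate}

\subsection{Terminology of Consensus}

\begin{definition}[\cite{SV2}]
The {\em sparsity parameter} $sp(\bA)$ is the least $s$ such that any $s$ columns of $\bA$ have, between them, a positive entry in every row. If $\bA$ has a zero row, then $sp(\bA)=n+1$.
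\end{definition}

\begin{definition}[\cite{VTL,SV2}]
A {\em reduced graph} is obtained from $G$ by deleting a set $\calF$ of at most $f$ agents, and then deleting at most $f$ further incoming edges at each remaining agent. Its {\em source component} is the set of its agents that have directed paths to all its other agents.
\end{definition}

\noindent{\bf Condition 1} (\cite{SV2}). {\em Every reduced graph of $G$ has a source component with at least $\max\{f+1,sp(\bA)\}$ agents.}

\medskip
We use this condition through the sets of agents that can lose all their outside edges in a reduced graph.

\begin{definition}
Given $\calF$, a nonempty set $S\subseteq\calN$ is {\em closed} if each agent of $S$ has at most $f$ incoming neighbors in $\calN-S$.
\end{definition}

\begin{lemma}
\label{lem:closed}
Assume Condition 1. For each $\calF$ with $|\calF|\le f$, every closed set has at least $\max\{f+1,sp(\bA)\}$ agents, and any two closed sets intersect. If $f\ge1$, then $|N_i^-|\ge 2f+1$ for every agent $i$.
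\end{lemma}
See Appendix~\ref{app:conv} for the proof.

\subsection{Necessary Condition}

Su and Vaidya showed that Condition 1 cannot be weakened.

\begin{theorem}[{\cite[Theorem 2]{SV2}}]
\label{thm:nec}
Let $n\ge2$. Suppose that an algorithm of the form in Section~\ref{sec:structure} is correct for all solution-redundant admissible inputs and all $k\times n$ assignment matrices with sparsity parameter $sp(\bA)$. Then Condition 1 holds.
\end{theorem}

This theorem is not used in the convergence proof. For completeness, Appendix~\ref{app:nec} gives their indistinguishability argument in the language of closed sets.

\subsection{Sufficiency of Condition 1}

From now on Condition 1 holds, and the stepsizes satisfy
\begin{equation}
\label{eq:steps}
\alpha(t)\ge0,\qquad \lim_{t\to\infty}\alpha(t)=0,\qquad \sum_{t=0}^\infty\alpha(t)=\infty .
\end{equation}
This includes the stepsizes of \cite{SV2}, which are non-increasing and square-summable, with infinite sum.\footnote{The monotonicity assumption is misprinted in \cite{SV2} as $\alpha(t)\le\alpha(t+1)$. The proofs there use the reverse inequality.} We keep the name that the algorithm has in \cite{SV2}.

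\medskip
\hrule
\smallskip
\noindent{\bf Algorithm 2} (agent $i\in\calN$, at times $t=0,1,2,\dots$)
\smallskip
\hrule
\begin{enumerate}
\item {\em Transmit step:} Send $x_i(t)$ to every outgoing neighbor.
\item {\em Receive step:} Collect one real value from each agent in $N_i^-$.
\item {\em Update step:} Discard the $f$ smallest and the $f$ largest of the received values, with ties resolved in any way. Let $W_i(t)$ be the multiset formed by the remaining values together with $x_i(t)$. Choose any subgradient $d_i(t)$ of $g_i$ at $x_i(t)$, and set
\begin{equation}
\label{eq:update}
x_i(t+1)=\frac{1}{|W_i(t)|}\sum_{w\in W_i(t)}w\;-\;\alpha(t)\,d_i(t).
\end{equation}
\end{enumerate}
\hrule
\medskip

By Lemma~\ref{lem:closed}, there are always enough values to discard. Fix an execution, and define
\[
U(t)=\max_{i\in\calN}x_i(t),\qquad \mu(t)=\min_{i\in\calN}x_i(t),\qquad
U^*=\limsup_{t\to\infty}U(t),\qquad \mu^*=\liminf_{t\to\infty}\mu(t).
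\]
We do not assume that $U^*$ and $\mu^*$ are finite.

It is enough to study $U(t)$. Indeed, replace each $h_j(x)$ by $h_j(-x)$, and negate all estimates, received values and subgradients. The result is an execution of Algorithm 2 with the same closed sets, with optimal set $[-b,-a]$, and with largest estimate $-\mu(t)$. We call it the {\em reflected execution}.

\subsubsection{Convergence of the Largest Estimate $U(t)$}

Suppose that an update leaves an agent just below an upper bound $B$ on the non-faulty estimates. Then the agent cannot have taken a long step downwards. Moreover, it was near $B$ before the update, and so were all but $f$ of its non-faulty incoming neighbors.

\begin{lemma}
\label{lem:step}
Let $c>a$, and choose $T$ so that $2nL\alpha(t)\le c-a$ for all $t\ge T$. Let $t\ge T$, $i\in\calN$ and $B\ge\max\{U(t),c\}$, and put $\delta=B-x_i(t+1)$. Then $\delta\ge0$, and
\begin{enumerate}
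\item[(i)] $\alpha(t)\,d_i(t)\le\delta$;
\item[(ii)] $B-x_j(t)\le 2n\delta$ for $j=i$, and for all but at most $f$ agents $j\in N_i^-\cap\calN$.
\end{enumerate}
\end{lemma}

Start from an agent that holds the largest estimate, and apply (ii) repeatedly, going back in time. The set of agents known to be near the top can only grow. Within $n$ steps it fails to grow, and at that moment it is closed. This gives the key lemma.

\begin{lemma}
\label{lem:key}
Let $a<c<U^*$. There is a summable sequence $\varepsilon(t)\ge0$ such that, for every sufficiently large $t$, some closed set $S(t)$ satisfies
\[
x_i(t)>c\quad\text{and}\quad \alpha(t)\,d_i(t)\le\varepsilon(t)\qquad\text{for all } i\in S(t).
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:conv}.

\subsubsection{Convergence Analysis of Algorithm 2}

We can now prove the main theorem.

\begin{theorem}[Convergence]
\label{thm:main}
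Let $h_1,\dots,h_k$ be admissible and solution-redundant, let $G$ and $\bA$ satisfy Condition 1, and let the stepsizes satisfy \eqref{eq:steps}. For every execution of Algorithm 2 with at most $f$ faulty agents, there is a point $x^*\in X$ such that
\[
\lim_{t\to\infty}x_i(t)=x^*\qquad\text{for all } i\in\calN .
\]
\end{theorem}

\begin{proof}
{\em Optimality.} Suppose that $U^*>b$, and choose $c$ with $b<c<U^*$. By \eqref{eq:X}, some input function has $h_j(c)>h_j(b)$. Let $P=\{i:\bA_{ji}>0\}$. Every closed set has at least $sp(\bA)$ agents by Lemma~\ref{lem:closed}, and therefore meets $P$. Since $b$ minimizes all the input functions,
\[
\kappa=\min_{i\in P}\frac{g_i(c)-g_i(b)}{c-b}>0 .
\]
For large $t$, take $S(t)$ from Lemma~\ref{lem:key} and pick $i\in S(t)\cap P$. As $x_i(t)>c$, convexity gives $d_i(t)\ge\kappa$. Thus $\kappa\,\alpha(t)\le\varepsilon(t)$ for all large $t$, which contradicts $\sum_t\alpha(t)=\infty$. Hence $U^*\le b$. The same argument for the reflected execution gives $\mu^*\ge a$, so
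\[
a\le\mu^*\le U^*\le b .
\]

{\em Agreement.} Suppose that $\mu^*<U^*$, and choose $c$ strictly between them. Then $a<c<U^*$ and $-b<-c<-\mu^*$. Apply Lemma~\ref{lem:key} to the execution at level $c$, and to the reflected execution at level $-c$. For large $t$, we obtain one closed set on which $x_i(t)>c$ and another on which $x_i(t)<c$. These sets are disjoint, contrary to Lemma~\ref{lem:closed}.

Therefore $\mu^*=U^*$, and this common value $x^*$ lies in $[a,b]=X$. Since $\mu(t)\le x_i(t)\le U(t)$, every non-faulty estimate converges to $x^*$. \qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is requirement (C1). Requirement (C2) also holds if each agent chooses the subgradient $0$ whenever it is at a minimizer of its local cost. Indeed, when all non-faulty estimates equal $p\in X$, at most $f$ received values differ from $p$, and these are discarded.
\end{remark}

\begin{remark}
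No other nonnegative stepsizes work in general. Take $n=k=1$, $f=0$ and $h_1(x)=L|x|$, with subgradients chosen from $\{-L,L\}$. The step at time $t$ has length $L\alpha(t)$. Convergence then forces $\alpha(t)\to0$, and convergence to $0$ from every starting point forces $\sum_t\alpha(t)=\infty$.
\end{remark}

\section{Summary and Conclusion}
\label{sec:summary}

We have proved the convergence theorem of Su and Vaidya directly from the update rule, under weaker assumptions on the stepsizes. The proof separates the two roles of Condition 1. Closed sets are large, so each of them contains an agent that pushes back against any given non-optimal point, and this yields optimality. Closed sets intersect, so two of them cannot lie on opposite sides of a threshold, and this yields agreement. The argument relies on the order of the real line and on the common minimizer. It does not address vector variables or input functions without solution redundancy.

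\newpage
\appendix
\centerline{\Large\bf Appendices}

\section{Convergence Analysis of Algorithm 2}
\label{app:conv}

\subsection*{Proof of Lemma \ref{lem:closed}}

Let $S$ and $S'$ be closed sets that are either equal or disjoint. Delete $\calF$, the edges from $\calN-S$ to $S$, and the edges from $\calN-S'$ to $S'$. This leaves a reduced graph in which no edge enters $S$ or $S'$ from outside, so its source component lies in $S\cap S'$. By Condition 1, $|S\cap S'|\ge\max\{f+1,sp(\bA)\}$. This rules out disjoint closed sets, and for $S=S'$ it gives the size bound.

If $|N_i^-|\le2f$, let $\calF$ consist of $\min\{f,|N_i^-|\}$ incoming neighbors of $i$. Then $\{i\}$ is closed, and the size bound forces $f=0$. \qed

\subsection*{Proof of Lemma \ref{lem:step}}

At most $f$ of the values received by $i$ exceed $U(t)$, and these are discarded. So $W_i(t)$ consists of at most $n$ values, none larger than $B$. Let $z$ be the smallest of them, and note that $z\le x_i(t)$. By \eqref{eq:update},
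\begin{equation}
\label{eq:gap}
\delta=\frac{1}{|W_i(t)|}\sum_{w\in W_i(t)}(B-w)+\alpha(t)\,d_i(t)\;\ge\;\frac{B-z}{n}+\alpha(t)\,d_i(t).
\end{equation}
This proves (i).

If $x_i(t)>a$, then $d_i(t)\ge0$, because $a$ minimizes $g_i$. If $x_i(t)\le a$, then $B-z\ge c-a\ge 2nL\alpha(t)$, while $|d_i(t)|\le L$. In both cases $\alpha(t)\,d_i(t)\ge-(B-z)/(2n)$, and \eqref{eq:gap} gives
\[
2n\delta\;\ge\;B-z\;\ge\;0 .
\]
Thus $\delta\ge0$, and the inequality in (ii) holds whenever $x_j(t)\ge z$, in particular for $j=i$.

It remains to check that at most $f$ received values are smaller than $z$. If $f=0$, every received value belongs to $W_i(t)$. If $f\ge1$, then $|N_i^-|\ge2f+1$ by Lemma~\ref{lem:closed}, so the $(f+1)$-th smallest received value belongs to $W_i(t)$ and is at least $z$. \qed

\subsection*{Proof of Lemma \ref{lem:key}}

Take $T$ as in Lemma~\ref{lem:step}. With $B=\max\{U(t),c\}$, the inequality $\delta\ge0$ shows that
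\[
U(t+1)\le\max\{U(t),c\}\qquad\text{for } t\ge T.
\]
If $U(t)\le c$ held at some $t\ge T$, it would hold at all later times, contrary to $U^*>c$. So from time $T$ on, $U(t)$ exceeds $c$ and is non-increasing, with finite limit $U^*$. For $t\ge T$, put
\[
\Delta(t)=U(t)-U(t+n+1)\ge0,\qquad \varepsilon(t)=(2n)^n\Delta(t).
\]
By telescoping, $\sum_{t\ge T}\Delta(t)\le(n+1)(U(T)-U^*)$. Hence $\varepsilon(t)$ is summable.

Fix $t\ge T$, and define
\[
S_r=\bigl\{\,i\in\calN:\ U(t)-x_i(t+n+1-r)\le(2n)^r\Delta(t)\,\bigr\},\qquad r=0,1,\dots,n .
\]
The set $S_0$ contains an agent that holds the largest estimate at time $t+n+1$. For $r<n$ and $i\in S_r$, apply Lemma~\ref{lem:step}(ii) at time $t+n-r$ with $B=U(t)$, so that $\delta\le(2n)^r\Delta(t)$. It shows that
\begin{equation}
\label{eq:chain}
S_{r+1}\text{ contains $i$ and all but at most $f$ agents of } N_i^-\cap\calN .
\end{equation}
In particular, $S_0\subseteq S_1\subseteq\dots\subseteq S_n$. These are $n+1$ nonempty sets of at most $n$ agents, so $S_r=S_{r+1}$ for some $r<n$. By \eqref{eq:chain}, this set is closed. Call it $S(t)$.

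Let $i\in S(t)$. Since $S(t)\subseteq S_n$, we have $U(t)-x_i(t+1)\le\varepsilon(t)$. Lemma~\ref{lem:step} at time $t$, again with $B=U(t)$, now gives
\[
\alpha(t)\,d_i(t)\le\varepsilon(t)\qquad\text{and}\qquad x_i(t)\ge U(t)-2n\,\varepsilon(t).
\]
The last bound tends to $U^*$, so it exceeds $c$ for all large $t$. \qed

\section{Necessity of Condition 1}
\label{app:nec}

\subsection*{Proof of Theorem \ref{thm:nec}}

Let $\varphi(x)=L\cdot{\rm dist}(x,[0,1])$. In the {\em reference instance}, every input function equals $\varphi$, and hence so does every local cost.

We first show that the faulty agents can hold a closed set $S$ at any $p\in[0,1]$ forever, provided each agent of $S$ has local cost $\varphi$ and starts at $p$. Each faulty agent sends to $S$ the messages it would send if it were non-faulty, with cost $\varphi$ and estimate $p$. Suppose that all of $S$ is at $p$ at time $t$, and let $i\in S$. Consider a second execution, on the reference instance, whose faulty set is $N_i^-\cap(\calN-S)$. These at most $f$ agents send $i$ the same messages as in the first execution, and all other agents start at $p$. By (C2), the non-faulty agents of the second execution stay at $p$. At time $t$, agent $i$ has the same cost, estimate and incoming messages in both executions. So $x_i(t+1)=p$ in the first execution too, and the claim follows by induction.

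{\em Closed sets intersect.} In the reference instance, two disjoint closed sets could be held at $0$ and at $1$, violating (C1).

{\em Closed sets have at least $sp(\bA)$ agents.} Suppose that $S$ is closed and $|S|<sp(\bA)$. By the definition of $sp(\bA)$, some row $j$ of $\bA$ has at least $|S|$ zeros. Permuting columns preserves the sparsity parameter, so we may assume that $\bA_{ji}=0$ for all $i\in S$. Take $h_j(x)=L|x-1|$, and let the other input functions equal $\varphi$. Then $X=\{1\}$, yet $S$ can be held at $0$, violating (C1).

{\em Closed sets have at least $f+1$ agents.} We have $n>2f$, since otherwise $\calV$ splits into two nonempty sets of size at most $f$, both closed for $\calF=\emptyset$. So $|\calN|>f$ for every $\calF$. If a closed set $S$ had at most $f$ agents, then $\calN-S$ would be a closed set disjoint from $S$.

Finally, consider any reduced graph. Each of its agents is reachable from a strongly connected component that no edge enters. Such components are closed and pairwise disjoint, so there is exactly one. It is therefore the source component, and it has at least $\max\{f+1,sp(\bA)\}$ agents. \qed

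\end{document}
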